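# Four Moments and the Limits of Affine-Invariant Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brubaker and Vempala showed that a mixture of two Gaussians with small Fisher discriminant, or *overlap*, can be clustered without labels. They suggested that bounds on a few moments, together with central symmetry, might replace Gaussianity. We determine what four moments can achieve.

We construct a distribution in $\mathbb R^n$ that is an equal mixture of two components in $n^{\Omega(\log n)}$ nearly uncorrelated ways. Each time, the overlap is an arbitrarily small constant, and the components obey the third and fourth moment bounds of a Gaussian up to an arbitrarily small error. Hence no algorithm, whatever its running time, can output even a polynomially long list containing the true clustering. This remains so at overlap $n^{-o(1)}$.

We also prove a matching upper bound of $n^{O(\log n)}$. It follows that $\Theta(\log^2 n)$ labels are necessary and sufficient when the unlabeled distribution is known. For exactly centrally symmetric components, the number of clusterings drops to about $n$.

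## 1 Introduction

We study how far the guarantee of isotropic PCA [1] extends beyond Gaussians. For two equally weighted Gaussians and a fixed error, that guarantee needs only overlap below an absolute constant. The unlabeled distribution then determines the Fisher direction. To first order, the reweighting that finds this direction depends only on third and fourth moments, so one may hope that bounds on these moments are enough.

The uniform distribution on $\{-1,1\}^n$ shows that something must be conceded. Every coordinate divides it into two parallel pancakes of zero overlap, and unlabeled data cannot say which division is intended. This ambiguity is mild, however. An algorithm can list all $n$ answers, and $O(\log n)$ labels will select among them. The natural extension of [1] would say that a polynomial list always suffices.

We show that this extension is false, and we find the correct list size up to a constant in the exponent.

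### 1.1 Previous Work

Mixtures of a fixed number of Gaussians can be learned in polynomial time [2]. Clustering guarantees beyond Gaussians cover strongly logconcave components [3] and various anti-concentrated components [4, 5]. Cao and Vempala [6] extend reweighting to logconcave product distributions with a margin. These results use assumptions beyond upper bounds on moments. Statistical query lower bounds such as [7] concern many Gaussian components and a restricted class of algorithms.

Lists of clusterings were introduced by Balcan, Blum and Vempala [8]. The lower bound closest to ours is due to Karmalkar, Klivans and Kothari [9], who use the cube to show that regression without anti-concentration can require a list of size $n$.

The closest construction is the Kerdock code, which gives $n/2+1$ mutually unbiased bases of $\mathbb R^n$ when $n$ is a power of 4 [10]. If we sample a signed vector from half of these bases, every vector in the other half defines a clustering of zero overlap. This yields about $n^2/4$ clusterings. We know of no earlier superpolynomial example in which the moment bounds stay fixed as the overlap tends to zero. Like Kerdock's code, ours consists of quadratic Boolean functions, and we analyze it with the Pauli expansion familiar from that literature.

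Our upper bound borrows an idea from Kothari and Manohar's work on 3-query locally correctable codes [11, 12]. They compose a logarithmically long chain of quartic constraints, remove heavy rows from a resulting matrix, and apply matrix concentration. Quadratic functions and the quantity $\log^2 n$ appear in their problem too. Our constraints are approximate and have no preferred coordinates, so we implement these steps differently.

### 1.2 Results

Let $X$ be a random vector in $\mathbb R^n$, $n\ge2$, with nonsingular covariance. A *split* of $X$ is a uniform random sign $s$, jointly distributed with $X$. Its *components* are the laws of $X$ given $s=1$ and given $s=-1$. Its *overlap*, as in [1], is
$$\phi=\min_{u\ne0}\frac{\mathsf E\,\mathrm{Var}(\langle u,X\rangle\mid s)}{\mathrm{Var}\langle u,X\rangle}.$$
The *error* of a classifier $h:\mathbb R^n\to\{-1,1\}$ is the smaller of $\mathsf P(h(X)\ne s)$ and $\mathsf P(h(X)\ne -s)$.

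**Definition 1.** A distribution with mean $\mu$ and covariance $\Sigma$ is *$K$-regular* if, for every symmetric matrix $M$,
$$\mathrm{Var}\big((x-\mu)^TM(x-\mu)\big)\le K\,\|\Sigma^{1/2}M\Sigma^{1/2}\|_F^2 .$$
It has *skewness at most $\epsilon$* if $|\mathsf E\langle u,x-\mu\rangle^3|\le\epsilon\,(u^T\Sigma u)^{3/2}$ for every $u$.

Both conditions are affine-invariant and involve only four moments. A Gaussian is 2-regular and has skewness zero. Taking $M=uu^T$ shows that a $K$-regular distribution has kurtosis at most $K+1$ in every direction.

Throughout, $c$ and $C$ denote positive absolute constants. Our main result is the following example.

**Theorem 1.** *Let $n^{-c}\le\epsilon\le c$. There is an isotropic random vector in $\mathbb R^n$ with splits $s_1,\dots,s_N$, where*
$$N\ge\exp\left(\frac{c\log^2n}{\log(1/\epsilon)}\right),$$
*such that*

1. *every split has overlap at most $\epsilon$;*
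2. *every component is $(2+\epsilon)$-regular and has skewness at most $\epsilon$;*
3. *$|\mathsf E\,s_is_j|\le\epsilon$ for $i\ne j$.*

Thus $N$ is superpolynomial whenever $\epsilon=n^{-o(1)}$, a range that extends far below the overlap required in [1]. For constant $\epsilon$, the example is optimal.

**Theorem 2.** *Let $K\ge2$ and $0<\eta<1$. For every random vector in $\mathbb R^n$ there is a list of at most*
$$\exp\big(CK^2\eta^{-2}\log^2n\big)$$
*halfspaces with the following property. Every split with $K$-regular components and overlap at most $c\eta/K$ is classified with error at most $\eta$ by a halfspace in the list.*

Together, the two theorems settle how much supervision is needed.

**Corollary 1.** *Fix a sufficiently small constant $\epsilon>0$, and consider equal mixtures of two 3-regular components with overlap at most $\epsilon$. Suppose a learner knows the unlabeled distribution and must achieve error at most $1/4$ with probability at least $1/2$.*

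- *Without labels, the optimal worst-case list size is $n^{\Theta(\log n)}$.*
- *To output a single classifier, the optimal worst-case number of labeled examples is $\Theta(\log^2n)$.*

The suggestion in [1] also mentions central symmetry. The components in Theorem 1 have arbitrarily small skewness, but they are not exactly symmetric about their means. This cannot be avoided.

**Theorem 3.** *Let $\phi\le1/100$. For every random vector in $\mathbb R^n$ there is a list of at most $n/(1-3\sqrt\phi)$ halfspaces with the following property. Every split with centrally symmetric components and overlap at most $\phi$ is classified with error at most $3\sqrt\phi$ by a halfspace in the list.*

No moments beyond the second are assumed here. The cube shows that $n$ halfspaces can be needed. The upper bounds in Theorems 2 and 3 concern list size, and we make no claim about running time.

## 2 Construction

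Let $q$ be an odd power of 2 and let $\mathbb F=\mathbb F_{q^2}$, with conjugation $\bar w=w^q$. Let $\mathrm{tr}:\mathbb F_q\to\mathbb F_2$ be the trace, so that $\mathrm{tr}\,1=1$. For $w\in\mathbb F$ put
$$\mathrm{Tr}\,w=\mathrm{tr}(w+\bar w),\qquad \chi(w)=(-1)^{\mathrm{Tr}\,w}.$$
For vectors over $\mathbb F$ we write $z\cdot y=\sum_i z_iy_i$. A matrix over $\mathbb F$ is *alternating* if it is symmetric with zero diagonal. Define an additive map $S:\mathbb F^2\to\mathbb F^2$ by
$$S(w_1,w_2)=(w_1+\bar w_1+\mathrm{Tr}\,w_1,\ \bar w_2).$$

Fix $r\ge2$, let $m=q^{2r}\le n$, and index the coordinates of $\mathbb R^m$ by $\mathbb F^r$. Given a noise level $0<\sigma<1$, a sample is drawn as follows.

> **Sampling procedure**
>
> 1. (Bilinear form) Choose independently and uniformly an alternating matrix $A\in\mathbb F^{r\times r}$ and a matrix $L\in\mathbb F^{2\times r}$. Put $B(z)=Az+L^TS(Lz)$.
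> 2. (Sign vector) Choose $\xi$ uniformly among the functions $\mathbb F^r\to\{-1,1\}$ that satisfy
> $$\xi(a+z)\,\xi(a)=\xi(z)\,\xi(0)\,\chi(a\cdot B(z))\quad\text{for all }a,z.\tag{1}$$
> 3. (Smoothing) Output $X=\sqrt{1-\sigma^2}\,\xi+\sigma G$, where $G$ is an independent standard Gaussian in $\mathbb R^m$. Append $n-m$ independent standard Gaussian coordinates.

### 2.1 Avoiding a Cone

The following picture explains the choice of $S$. Quadratic forms on $\mathbb R^m$ have an orthogonal expansion indexed by pairs $(z,y)\in\mathbb F^r\times\mathbb F^r$. The variance contributed by a pair is proportional to the probability that $B(z)=y$.

Gaussian-like fourth moments require these probabilities to be nearly uniform. A direction $v$ with $\langle v,\xi\rangle^2\approx1$ requires them to be very small on the support of the expansion of $vv^T$.

Every alternating matrix supplies a direction $v$ whose expansion lies in the cone $\{z\cdot y=0\}$. There are $m^{(r-1)/2}$ such matrices, yet the cone contains only about a $q^{-2}$ fraction of all pairs. The map $S$ makes $(z,B(z))$ nearly avoid the cone while remaining nearly uniform elsewhere.

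### 2.2 Overview of Analysis

Section 3 collects standard facts. Section 4 computes the moments of the construction and proves Theorem 1. Section 5 proves Theorem 2 and Corollary 1, by showing that the Fisher directions lie near a set of small Gaussian width. Section 6 treats central symmetry.

## 3 Preliminaries

### 3.1 Splits in Isotropic Position

By affine invariance we may assume that $X$ is isotropic. For a split $s$, let $\mu=\mathsf E[sX]$. The components have means $\pm\mu$, and their covariances satisfy $(\Sigma_++\Sigma_-)/2=I-\mu\mu^T$. Hence $\Sigma_\pm\preceq2I$, the overlap is $\phi=1-\|\mu\|^2$, and the Fisher direction is $v=\mu/\|\mu\|$. For every $u$,
$$\mathsf P(\mathrm{sign}\langle u,X\rangle\ne s)\le\mathsf E(\langle u,X\rangle-s)^2=\phi+\|u-\mu\|^2.\tag{2}$$

### 3.2 Gaussian Processes

Let $g$ be a standard Gaussian vector in $\mathbb R^n$. Unmarked matrix norms are operator norms, and $\|\cdot\|_F$ is the Euclidean norm of a matrix or tensor.

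**Fact 1** (Sudakov [13, Theorem 3.18]). *If a bounded set $\mathcal Y\subset\mathbb R^n$ satisfies $\mathsf E\sup_{y\in\mathcal Y}\langle g,y\rangle\le w$, then it is covered by $\exp(Cw^2/\delta^2)$ balls of radius $\delta$.*

**Fact 2** ([14, Theorem 4.1.1]). *If $B_1,\dots,B_n$ are $d_1\times d_2$ matrices with $\|\sum B_iB_i^T\|\le\Lambda^2$ and $\|\sum B_i^TB_i\|\le\Lambda^2$, then*
$$\mathsf E\Big\|\sum g_iB_i\Big\|\le\Lambda\sqrt{2\log(d_1+d_2)}.$$

## 4 Analysis of the Construction

### 4.1 The Bilinear Form

Define $\rho:\mathbb F\to\mathbb R$ by
$$\rho(0)=1/q,\qquad \rho(t)=1+1/q\ \text{ for }t\in\mathbb F_q\setminus\{0\},\qquad \rho(t)=1\ \text{ for }t\notin\mathbb F_q.$$

**Lemma 3.** *For $z\ne0$, the probability that $B(z)=y$ is $2\rho(z\cdot y)/m$ if $\mathrm{Tr}(z\cdot y)=0$, and is zero otherwise.*

*Proof.* We first count the solutions $w\in\mathbb F^2$ of $w\cdot S(w)=t$. Put $\tau=w_1+\bar w_1$ and $\tau'=\tau+\mathrm{tr}\,\tau$, both of which lie in $\mathbb F_q$. The equation reads
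$$\tau'w_1+w_2\bar w_2=t.$$
Adding its conjugate gives $\tau\tau'=t+\bar t$.

The map $\tau\mapsto\tau\tau'$ equals $\tau^2$ on elements of trace 0 and $\tau^2+\tau$ on elements of trace 1. Each restriction is a bijection onto the elements of trace 0. For the second, this holds because exactly one of $\tau$ and $\tau+1$ has trace 1. So there are no solutions if $\mathrm{Tr}\,t=1$. If $\mathrm{Tr}\,t=0$, there are exactly two possible values of $\tau$.

- If $t\notin\mathbb F_q$, both have $\tau'\ne0$. Each $w_2$ then determines $w_1=(t+w_2\bar w_2)/\tau'$, which does satisfy $w_1+\bar w_1=\tau$. This gives $2q^2$ solutions.
- If $t\in\mathbb F_q$, then $\tau\in\{0,1\}$ and $\tau'=0$. There are $2q$ choices of $w_1$. The equation $w_2\bar w_2=t$ has $q+1$ solutions for $t\ne0$ and one for $t=0$.

In every case with $\mathrm{Tr}\,t=0$, the count is $2q^2\rho(t)$.

Now fix $z\ne0$. The linear map $A\mapsto Az$ takes values in $\{y:z\cdot y=0\}$. It is onto this set, since for $e\cdot z=1$ the alternating matrix $ye^T+ey^T$ sends $z$ to $y$. Given $L$, the vector $B(z)$ is therefore uniform on the $m/q^2$ vectors $y$ with $z\cdot y=Lz\cdot S(Lz)$. As $Lz$ is uniform on $\mathbb F^2$, the lemma follows. ∎

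In particular, $\mathrm{Tr}(z\cdot B(z))=0$ always. Thus $\mathrm{Tr}(a\cdot B(z))$ is an alternating $\mathbb F_2$-bilinear form, and so it is the polar form of a quadratic form. This shows that (1) has a solution.

The other solutions are obtained by multiplying by a sign and an additive character. Consequently $\xi$ is isotropic and symmetric. Moreover, given $B$, the variables $\xi(z)\xi(0)$ for $z\ne0$ are orthonormal with mean zero.

### 4.2 Moments of the Sign Vector

Let $v\in\mathbb R^m$ have all entries $m^{-1/2}$, and write $f_u=\langle u,\xi\rangle$.

**Lemma 4.** *The following hold.*

1. *$\mathrm{Var}(\xi^TM\xi)\le(2+2/q)\|M\|_F^2$ for every symmetric $M$.*
2. *$\mathsf E(f_v^2-1)^2\le2/q$.*
3. *$|\mathsf E f_vf_u^3|\le3/q$ for every unit vector $u\perp v$.*

*Proof.* For symmetric $M$, put $W_M(z,y)=\sum_aM_{a+z,a}\,\chi(a\cdot y)$. Parseval's identity gives
$$\frac1m\sum_{z,y}W_M(z,y)W_{M'}(z,y)=\langle M,M'\rangle.\tag{3}$$
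Replacing $a$ by $a+z$ shows that $W_M(z,y)=0$ when $\mathrm{Tr}(z\cdot y)=1$. By (1),
$$\xi^TM\xi=\sum_z\xi(z)\xi(0)\,W_M(z,B(z)),$$
and the term $z=0$ is constant. Let $\tilde\rho(z,y)$ equal $\rho(z\cdot y)$ for $z\ne0$ and zero for $z=0$. Orthonormality and Lemma 3 give
$$\mathrm{Cov}(\xi^TM\xi,\ \xi^TM'\xi)=\frac2m\sum_{z,y}\tilde\rho(z,y)\,W_M(z,y)W_{M'}(z,y).\tag{4}$$

Part 1 follows from (3), (4) and $\tilde\rho\le1+1/q$.

For part 2, note that $W_{vv^T}(z,y)$ is 1 if $y=0$ and is zero otherwise, while $\tilde\rho(z,0)\le1/q$.

For part 3, take $M=(uv^T+vu^T)/2$ and $M'=uu^T$. The left side of (4) is then $\mathsf Ef_vf_u^3$. Since $\langle M,M'\rangle=0$, equation (3) lets us replace $\tilde\rho$ by $\tilde\rho-1$.

Put $\hat u(y)=m^{-1/2}\sum_au(a)\chi(a\cdot y)$. Then $|W_M(z,y)|\le|\hat u(y)|$, $\hat u(0)=0$ and $\sum_y\hat u(y)^2=1$. Also
$$(\tilde\rho(z,y)-1)^2\le q^{-2}+\mathbf 1[z\cdot y=0],$$
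and for $y\ne0$ exactly a $q^{-2}$ fraction of the $z$ satisfy $z\cdot y=0$. By Cauchy–Schwarz and (3),
$$|\mathsf Ef_vf_u^3|\le2\Big(\frac1m\sum_{z,y}(\tilde\rho-1)^2\,\hat u(y)^2\Big)^{1/2}\le\frac{2\sqrt2}q.\qquad∎$$

### 4.3 The Components

Let $s$ be the sign of $f_v$, with a fair coin deciding when $f_v=0$. By symmetry, $s$ is a split of $X$. Put $\beta=(2/q)^{1/4}$.

**Lemma 5.** *If $\beta\le\sigma$, then $s$ has overlap at most $\sigma^2+4\beta^2$. Its components are $(2+O(\beta/\sigma))$-regular and have skewness $O(\beta/\sigma)$.*

*Proof.* Since $(|f_v|-1)^2\le|f_v^2-1|$, Lemma 4 gives $\|f_v-s\|_{L^4}\le\beta$.

The solution set of (1) is invariant under translations of $\mathbb F^r$, and these preserve $f_v$. Hence $\mathsf E[s\xi]=\lambda v$, where $\lambda=\mathsf E|f_v|\in[1-\beta,1]$. Put $\alpha=\sqrt{1-\sigma^2}$ and $e=f_v-\lambda s$, so that $\|e\|_{L^4}\le2\beta$. Then $\mu=\alpha\lambda v$ and
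$$\langle v,X-s\mu\rangle=\sigma\langle v,G\rangle+\alpha e.$$
The overlap is $\phi=\sigma^2+\alpha^2\mathsf Ee^2\le\sigma^2+4\beta^2$.

The pairs $(X,s)$ and $(-X,-s)$ have the same law. So the components are mirror images of each other, with common covariance $\Sigma=I-\mu\mu^T$. If $Y=\Sigma^{-1/2}(X-s\mu)$, then $sY$ has the law of the positive component in isotropic position.

Let $\Pi$ be the projection onto $v^\perp$, and put $\tilde Y=\Pi X+\langle v,G\rangle v$. Then $Y=\tilde Y+\Delta v$, where
$$\Delta=\Big(\frac\sigma{\sqrt\phi}-1\Big)\langle v,G\rangle+\frac{\alpha e}{\sqrt\phi},\qquad\|\Delta\|_{L^4}=O(\beta/\sigma).$$
The vector $\tilde Y$ is isotropic. It is the sum of $\alpha\Pi\xi$ and a centered Gaussian independent of $(\xi,s)$.

For an isotropic vector $x$, the quantity $\mathrm{Var}(x^TMx)-2\|M\|_F^2$ is its fourth cumulant tensor evaluated at $M\otimes M$. An independent Gaussian summand does not change this tensor. Part 1 of Lemma 4 therefore shows that $\tilde Y$ is $(2+2/q)$-regular.

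For a unit vector $u$, let $u'$ consist of the first $m$ coordinates of $\Pi u$. Then $\mathsf E[sf_{u'}]=0$. Part 3 of Lemma 4 and Hölder's inequality give
$$|\mathsf E\,s\langle u,\tilde Y\rangle^3|=\alpha^3|\mathsf E\,sf_{u'}^3|\le\frac3q+\beta\|f_{u'}\|_{L^4}^3=O(\beta).$$

It remains to replace $\tilde Y$ by $Y$. Unit marginals of $\tilde Y$ have $L^4$ norm $O(1)$, so the third moment changes by $O(\beta/\sigma)$. Likewise,
$$Y^TMY-\tilde Y^TM\tilde Y=2\Delta\langle Mv,\tilde Y\rangle+\Delta^2\,v^TMv$$
has $L^2$ norm $O(\beta/\sigma)\|M\|_F$. Both claims follow. ∎

*Proof of Theorem 1.* For an alternating matrix $A'$, put
$$\psi_{A'}(z)=\chi\Big(\sum_{i<j}A'_{ij}z_iz_j\Big).$$
This function satisfies (1) with $A'z$ in place of $B(z)$. Multiplying $\xi$ coordinatewise by $\psi_{A'}$ thus has the effect of replacing $A$ by $A+A'$, which is again uniform. This multiplication is an orthogonal map, and it preserves the joint law of $(\xi,X)$.

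Hence Lemma 5 applies equally to every split $s_{A'}=\mathrm{sign}\langle v_{A'},\xi\rangle$, where $v_{A'}=\psi_{A'}/\sqrt m$. There are $N=q^{r(r-1)}$ of these splits.

For $A'\ne A''$, let $\psi=\psi_{A'+A''}$. Then
$$\langle v_{A'},v_{A''}\rangle^2=\frac1{m^2}\sum_{z,a}\psi(z)\,\chi\big(a\cdot(A'+A'')z\big)\le\frac{|\ker(A'+A'')|}m\le q^{-2}.$$
It follows that $|\mathsf E\,s_{A'}s_{A''}|\le1/q+2\beta$.

Take $\sigma^2=\epsilon/2$, and let $q$ be the least odd power of 2 above $C\epsilon^{-6}$. For large enough $C$, conclusions 1–3 hold. Finally take $r=\lfloor\log n/(2\log q)\rfloor$. In the stated range of $\epsilon$ we have $r\ge2$, and
$$\log N=r(r-1)\log q\ge \frac{c\log^2n}{\log(1/\epsilon)}.\qquad∎$$

## 5 A Matching Upper Bound

Let $X$ be isotropic and let $\phi_0=c\eta/K$. Call a split *admissible* if its components are $K$-regular and its overlap is at most $\phi_0$. We may assume that one exists.

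We first build a single tensor $T$ such that each admissible Fisher direction $v$ is nearly an eigenvector of the matrix $T(v,v)$. We then apply a polynomial of degree $O(\log n)$ to that matrix. The resulting vectors are close to the Fisher directions and have few essentially different values.

### 5.1 A Tensor Shared by All Splits

For a symmetric 4-tensor $T$, write $T(a,b)$ for the matrix $T(a,b,\cdot,\cdot)$. Put $\gamma=12\sqrt{K\phi_0}$. For small enough $c$ we have $\gamma\le1/24$.

**Lemma 6.** *There is a symmetric 4-tensor $T$ with the following properties.*

1. *$\|T(a,b)\|_F\le9K\|a\|\|b\|$ for all $a,b$.*
2. *For the Fisher direction $v$ of every admissible split, there is $w\perp v$ with $\|w\|\le1$ and $\|T(v,v)-vv^T-ww^T\|\le\gamma$.*

*Proof.* Fix one admissible split $s_0$, and put $D=\mathsf E[s_0XX^T]$, so that $\|D\|\le1$. Define a positive semidefinite operator $\mathcal Q$ on symmetric matrices by
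$$\langle M,\mathcal QM\rangle=\mathsf E\,\mathrm{Var}(X^TMX\mid s_0).$$
The law of total variance gives
$$\mathrm{Var}(X^TMX)=\langle M,\mathcal QM\rangle+\langle D,M\rangle^2.\tag{5}$$
Expand $X^TMX$ about the mean of either component. Since $\Sigma_\pm\preceq2I$, the quadratic part has variance at most $4K\|M\|_F^2$, and the linear part at most $8\|M\|_F^2$. Thus $\|\mathcal Q\|\le8K+16\le16K$.

Let $P(a,b,x,y)=\langle a,b\rangle\langle x,y\rangle+\langle a,Db\rangle\langle x,Dy\rangle$, and define
$$2T(a,b,x,y)=P(a,b,x,y)+P(a,x,b,y)+P(a,y,b,x)-\mathsf E\,\langle a,X\rangle\langle b,X\rangle\langle x,X\rangle\langle y,X\rangle.$$
This tensor is symmetric. With $M=(ab^T+ba^T)/2$, polarizing (5) gives
$$T(a,b)=M+DMD-\tfrac12\mathcal QM,$$
which proves part 1.

Now take any admissible split $s$, and write $\langle v,X\rangle=s\|\mu\|+e$. Then $\mathsf Ee^2\le\phi_0$ and $\mathsf E[e^2\mid s]\le2\phi_0$, so regularity gives $\mathsf Ee^4\le2(K+1)\phi_0^2$. Hence
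$$\mathrm{Var}(\langle v,X\rangle^2)\le8\phi_0+4(K+1)\phi_0^2\le9\phi_0.$$
By (5), we have $|\langle v,Dv\rangle|\le3\sqrt{\phi_0}$ and
$$\|\mathcal Q(vv^T)\|_F^2\le\|\mathcal Q\|\,\langle vv^T,\mathcal Q(vv^T)\rangle\le144K\phi_0.$$
Take $w=Dv-\langle v,Dv\rangle v$. The error in part 2 is at most $6\sqrt{\phi_0}+6\sqrt{K\phi_0}\le\gamma$. ∎

### 5.2 A Polynomial Filter

For each admissible split, one of the two values $\tau\in\{1/3,2/3\}$ is at distance at least $1/6$ from $\|w\|^2$. We treat the two values separately, which doubles the final list. Fix $\tau$ and consider the splits assigned to it.

By Lemma 6, the eigenvalues of $H=T(v,v)$ lie in
$$[-\tfrac1{24},\ \tau-\tfrac18]\ \cup\ [\tau+\tfrac18,\ \tfrac{25}{24}],$$
with at most two in the second interval. Let $\Omega_0,\Omega_1\subset\mathbb C$ be the closed discs with diameters $[-1,\tau-1/16]$ and $[\tau+1/16,2]$. Their radii are below 1. On both boundary circles, the resolvent $R=(\zeta I-H)^{-1}$ has norm at most 16.

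There is a real polynomial $p$ of degree $d=O(\log n)$ such that
$$|p|\le1/n\ \text{ on }\Omega_0,\qquad|p-1|\le1/n\ \text{ on }\Omega_1.$$
Indeed, Runge's theorem gives a fixed polynomial with error at most $1/10$, which we may take to be real by symmetry. Composing it with $x\mapsto\sum_{i>k/2}\binom kix^i(1-x)^{k-i}$, for odd $k$, reduces the error to $(0.44)^{k/2}$.

Since $\|Hv-v\|\le\gamma$, the projection of $v$ onto the eigenvectors with eigenvalues in $\Omega_0$ has norm at most $3\gamma$. Therefore
$$\|p(H)v-v\|\le3\gamma+1/n.\tag{6}$$

Write $p(x)=\sum_ip_ix^i$, and put $\ell=\lceil2d(300K)^2\rceil$. Let $\mathcal S$ be the space of symmetric $\ell$-tensors over $\mathbb R^n$. Define $\mathcal B\in\mathcal S\otimes\mathcal S\otimes\mathbb R^n\otimes\mathbb R^n$ by
$$\mathcal B(a^{\otimes\ell},b^{\otimes\ell},\cdot,\cdot)=\sum_{i=0}^dp_i\,\langle a,b\rangle^{\ell-i}\,T(a,b)^i.$$
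This is well defined because the right side is homogeneous of degree $\ell$ in each of $a$ and $b$. The tensor $\mathcal B$ is symmetric in its first two arguments and does not depend on $v$. At $a=b=v$ its value is $p(H)$.

The key estimate is that fixing just one of these arguments already leaves a tensor of constant norm.

**Lemma 7.** *For each Fisher direction $v$ under consideration, $\|\mathcal B(\cdot,v^{\otimes\ell},\cdot,\cdot)\|_F\le120$.*

*Proof.* For $x\perp v$, put $Z(x)=T(x,v)$. Define matrix-valued multilinear forms on $v^\perp$ by
$$U_j(x_1,\dots,x_j)=\frac1{2\pi \mathrm i}\oint_{\partial\Omega_0\cup\partial\Omega_1}p(\zeta)\,RZ(x_1)R\cdots Z(x_j)R\,d\zeta.$$
By Cauchy's formula and the Neumann series, $U_j(x,\dots,x)$ is the part of $p(H+Z(x))$ of degree $j$ in $x$. For $a=tv+x$ we therefore have
$$\mathcal B(a^{\otimes\ell},v^{\otimes\ell},\cdot,\cdot)=\sum_{j=0}^dt^{\ell-j}\,U_j(x,\dots,x).$$
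In the corresponding symmetric tensor, the $j$th term is divided equally among $\binom\ell j$ orthogonal blocks. Symmetrizing $U_j$ does not increase its norm, so
$$\|\mathcal B(\cdot,v^{\otimes\ell},\cdot,\cdot)\|_F^2\le\sum_{j=0}^d\binom\ell j^{-1}\|U_j\|_F^2.\tag{7}$$

Let $(e_i)$ be an orthonormal basis of $v^\perp$. By the symmetry of $T$ and Lemma 6, every real or complex vector $y$ satisfies
$$\sum_i\|Z(e_i)y\|^2\le\|T(v,y)\|_F^2\le(9K)^2\|y\|^2.$$
Suppose we apply a product of matrices $R$ and $Z(\cdot)$ to a fixed vector, leaving the argument of each $Z$ as a free tensor index. Each $R$ multiplies the Euclidean norm by at most 16, and each $Z$ by at most $9K$. Put $b_j=16^{j+1}(9K)^j$.

On $\partial\Omega_0$, apply the product to each of the $n$ basis vectors. This shows that the integrand has norm at most $|p(\zeta)|\sqrt n\,b_j\le b_j$. So this circle contributes at most $b_j$.

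On $\partial\Omega_1$, write $R=R'+R''$, where $R'$ is the part belonging to the eigenvalues in $\Omega_1$. The matrix $R''$ is holomorphic on $\Omega_1$, so the product in which every $R$ is replaced by $R''$ integrates to zero. Group the remaining products by the position of the first $R'$. This gives $j+1$ terms of the form
$$R''Z\cdots R''Z\,R'\,ZR\cdots ZR.$$
The matrix $R'$ is a sum of at most two matrices $yy^T/(\zeta-\lambda)$, with $y$ a unit vector. Each of these cuts the product into a tensor product of two chains, both starting from $y$. The left chain is read by transposition, which is allowed because all the factors are symmetric.

Each of the $j+1$ terms therefore has norm at most $2b_j$, with no factor of $\sqrt n$. Since $|p|\le2$ on this circle,
$$\|U_j\|_F\le(4j+5)\,b_j\le80\,(300K)^j.$$
Finally, $\binom\ell j\ge(\ell/d)^j$ for $j\le d$. The right side of (7) is thus at most $6400\sum_j2^{-j}<120^2$. ∎

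### 5.3 Covering the Fisher Directions

**Lemma 8.** *Let $B_1,\dots,B_n$ be $d_1\times d_2$ matrices, and put $y(a,b)=(a^TB_ib)_{i\le n}$. Consider all pairs of unit vectors $a,b$ with*
$$\sum_i\|B_i^Ta\|^2\le\kappa^2,\qquad\sum_i\|B_ib\|^2\le\kappa^2.$$
*The resulting vectors $y(a,b)$ are covered by $\exp\big(C\kappa^4\delta^{-4}\log(d_1+d_2)\big)$ balls of radius $\delta$.*

*Proof.* Put $\Lambda=4\kappa^2/\delta$. Let $\Pi_1$ and $\Pi_2$ be the spectral projections of $\sum B_iB_i^T$ and $\sum B_i^TB_i$ onto the eigenvalues at most $\Lambda^2$. The hypotheses give
$$\|a-\Pi_1a\|\le\kappa/\Lambda,\qquad\|b-\Pi_2b\|\le\kappa/\Lambda,\qquad\sum_i\|B_i^T\Pi_1a\|^2\le\kappa^2.$$
By Cauchy–Schwarz,
$$\|y(a,b)-y(\Pi_1a,\Pi_2b)\|\le\|y(a-\Pi_1a,b)\|+\|y(\Pi_1a,b-\Pi_2b)\|\le\frac{2\kappa^2}\Lambda=\frac\delta2.$$
Fact 2 shows that
$$\mathsf E\sup_{a,b}\langle g,y(\Pi_1a,\Pi_2b)\rangle\le\mathsf E\Big\|\sum g_i\Pi_1B_i\Pi_2\Big\|\le\Lambda\sqrt{2\log(d_1+d_2)}.$$
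Now apply Fact 1 with radius $\delta/2$. ∎

*Proof of Theorem 2.* Put $\delta=\sqrt\eta/8$. If $n<1/\delta$, a $\delta$-net of the unit ball has at most $(3/\delta)^n\le\exp(3\delta^{-2})$ points, and (2) completes the proof. So assume $1/n\le\delta$.

Slice $\mathcal B$ along its last index into $n$ matrices from $\mathcal S$ to $\mathcal S\otimes\mathbb R^n$. For these,
$$\log(d_1+d_2)=O(\ell\log n)=O(K^2\log^2n).$$
By Lemma 7 and the symmetry of $\mathcal B$, the vectors $a=v^{\otimes\ell}\otimes v$ and $b=v^{\otimes\ell}$ satisfy the hypotheses of Lemma 8 with $\kappa=120$. Moreover, $y(a,b)=p(H)v$.

Taking both values of $\tau$, we obtain $\exp(CK^2\eta^{-2}\log^2n)$ centers. By (6), every admissible split has a center $u$ with
$$\|u-\mu\|\le2\delta+3\gamma+\phi_0\le\sqrt\eta/2,$$
provided $c$ is small enough. By (2), the halfspace with normal $u$ has error at most $\eta$. ∎

*Proof of Corollary 1.* The upper bound on list size is Theorem 2 with $K=3$ and $\eta=1/8$. By Hoeffding's inequality and a union bound, minimizing empirical error over this list achieves error at most $1/4$ from $O(\log^2n)$ labeled examples.

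For the lower bounds, use Theorem 1 with $\epsilon\le1/8$. Suppose one classifier $h$ has error at most $1/4$ on $t$ of the splits. With suitable signs,
$$\frac t2\le\mathsf E\Big[h(X)\sum\pm s_i\Big]\le\sqrt{t+t^2/8},$$
so $t\le8$.

Now choose the true split uniformly among the $N$ splits. Consider a learner that sees $b$ labels and outputs $k$ classifiers. Its random bits and all the sample points are independent of the chosen split. Once these are fixed, it has at most $2^b$ possible outputs. Its success probability is therefore at most $8k2^b/N$, which gives both lower bounds. ∎

## 6 Central Symmetry

Exact symmetry imposes an identity on every pair of splits, and this identity controls their Gram matrix.

*Proof of Theorem 3.* Let $X$ be isotropic. Take any finite family of splits $s_i$ as in the theorem, coupled to be independent given $X$. Put
$$\mu_i=\mathsf E[s_iX],\qquad f_i=\langle\mu_i,X\rangle,\qquad \Gamma_{ij}=\langle\mu_i,\mu_j\rangle.$$
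Given $s_i$, the variable $f_j-s_i\Gamma_{ij}$ is symmetric. Hence $\mathsf E[s_i\sin\pi(f_j-s_i\Gamma_{ij})]=0$, that is,
$$\cos(\pi\Gamma_{ij})\,\mathsf E[s_i\sin\pi f_j]=\sin(\pi\Gamma_{ij})\,\mathsf E\cos\pi f_j.$$
By (2), $\mathsf E(f_j-s_j)^2\le\phi$. So $\|\sin\pi f_j\|_{L^2}\le\pi\sqrt\phi$ and $\mathsf E\cos\pi f_j\le-0.95$. With $h_j=\sin(\pi f_j)/\mathsf E\cos\pi f_j$ and $\theta=4\sqrt\phi$, we obtain
$$\tan(\pi\Gamma_{ij})=\mathsf E[s_ih_j],\qquad\|h_j\|_{L^2}\le\theta.\tag{8}$$
In particular, every $\Gamma_{ij}$ is within $\theta/\pi$ of an integer.

Suppose the family has $N$ members and $|\Gamma_{ij}|<1/2$ for $i\ne j$. Then, for all $i$ and $j$,
$$(\Gamma-I)_{ij}=\frac1\pi\arctan\mathsf E[s_ih_j].$$
The matrix with entries $(\mathsf E[s_ih_j])^k=\langle s_i^{\otimes k},h_j^{\otimes k}\rangle$ has trace norm at most $N\theta^k$. Summing the power series of the arctangent, we find that $\Gamma-I$ has trace norm at most
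$$\frac{N\theta}{\pi(1-\theta)}\le3\sqrt\phi\,N.$$
But $\Gamma$ has rank at most $n$, so this trace norm is at least $N-n$. Hence $N\le n/(1-3\sqrt\phi)$.

Choose a maximal family of this kind. Any other split $s$ as in the theorem, with $\mu=\mathsf E[sX]$, has $|\langle\mu,\mu_j\rangle|\ge1/2$ for some $j$. By (8), this quantity is then at least $1-\theta/\pi$. For a suitable sign, $\mathsf E(\pm f_j-s)^2\le2\theta/\pi\le3\sqrt\phi$. By (2), the halfspaces with normals $\mu_j$ form the required list. ∎

## 7 Conclusion

With only Gaussian-like bounds on four moments, a small constant overlap narrows the clustering to $n^{\Theta(\log n)}$ possibilities in the worst case. The label-free guarantee of [1] therefore depends on more than these bounds.

Three questions remain open. We do not know whether Theorem 2 holds when only the kurtosis of each marginal is bounded, or whether the factor $1/\log(1/\epsilon)$ in Theorem 1 is necessary. Nor do we know whether some larger fixed number of moments restores a polynomial list.

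## References

[1] S. C. Brubaker and S. S. Vempala. Isotropic PCA and affine-invariant clustering. *FOCS*, 2008. arXiv:0804.3575.

[2] A. Moitra and G. Valiant. Settling the polynomial learnability of mixtures of Gaussians. *FOCS*, 2010.

[3] H. Jia and S. S. Vempala. Robustly clustering a mixture of Gaussians. arXiv:1911.11838.

[4] A. Bakshi and P. K. Kothari. Outlier-robust clustering of non-spherical mixtures. arXiv:2005.02970.

[5] A. Bakshi, P. K. Kothari, G. Rajendran, M. Tulsiani and A. Vijayaraghavan. Efficient certificates of anti-concentration beyond Gaussians. arXiv:2405.15084.

[6] X. Cao and S. S. Vempala. Contrastive moments: unsupervised halfspace learning in polynomial time. arXiv:2311.01435.

[7] I. Diakonikolas, D. M. Kane and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.

[8] M.-F. Balcan, A. Blum and S. S. Vempala. A discriminative framework for clustering via similarity functions. *STOC*, 2008.

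[9] S. Karmalkar, A. R. Klivans and P. K. Kothari. List-decodable linear regression. arXiv:1905.05679.

[10] A. R. Calderbank, P. J. Cameron, W. M. Kantor and J. J. Seidel. $\mathbb Z_4$-Kerdock codes, orthogonal spreads, and extremal Euclidean line-sets. *Proc. London Math. Soc.* 75:436–480, 1997.

[11] P. K. Kothari and P. Manohar. An exponential lower bound for linear 3-query locally correctable codes. *STOC*, 2024.

[12] P. K. Kothari and P. Manohar. Exponential lower bounds for smooth 3-LCCs and sharp bounds for designs. *FOCS*, 2024.

[13] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[14] J. A. Tropp. An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning* 8:1–230, 2015.
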